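# Competitive Classification and Closeness Testing under Any Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many i.i.d. samples a single closeness test or classifier needs in order to match every $n$-sample algorithm that knows the two underlying distributions but must be invariant under a group $G$ of relabelings. For error probability $1/10$, we determine the exponent of this sample size for **every** permutation group on a countably infinite alphabet.

The exponent depends on just one number $\theta$, where $G$ has about $n^{\theta n}$ orbits on $n$-tuples of distinct symbols. With both exponents defined as upper limits, it equals $7/6$ for $\theta=0$, $1+3\theta/(8-4\theta)$ for $0<\theta\le1$, $1+3\theta/4$ for $1\le\theta\le4$, and $(4+2\theta)/3$ for $\theta\ge4$. For example, it is $7/4$ for a countable densely ordered alphabet and $5/2$ for bigrams. Polynomially many samples suffice exactly when the number of orbits is $n^{\mathcal O(n)}$.

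**Keywords:** Classification, closeness testing, competitiveness, permutation groups

## 1. Background

In *closeness testing* we observe two i.i.d. sequences and must decide whether they have a common source. In *classification* we observe one training sequence from each of two sources and must decide which source produced a third sequence.

Most guarantees for these tasks involve a support size and a distance. Batu et al. (2000) gave the first sublinear closeness test, and Chan et al. (2014) found the optimal rate for $\ell_1$ distance. Diakonikolas and Kane (2016) and Daskalakis et al. (2018) did the same for Hellinger distance. Instance-dependent bounds, such as those of Valiant and Valiant (2017) for identity testing and Lam-Weil et al. (2022) for closeness testing, replace the support size by finer quantities but still fix a distance.

Acharya et al. (2011) removed both parameters. Their benchmark is the best test that knows the two distributions but is *symmetric*, meaning that no relabeling of the symbols changes its decision. They matched any such $n$-sample test with $\mathcal O(n^3)$ samples. Acharya et al. (2012) improved this to $\tilde{\mathcal O}(n^{3/2})$, proved a lower bound of $\tilde\Omega(n^{7/6})$, and extended both bounds to classification. These are the best published bounds we know. For the related problem of uniformity testing, Blanc et al. (2025) obtained polylogarithmic overhead, and they asked about testing problems in which only some relabelings are allowed.

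The symmetry requirement is what makes the competitive approach possible. Without it, a test that knows two disjoint supports needs one sample, while no fixed sample size works for all such pairs. Yet invariance under *all* relabelings is often too much to demand of the benchmark.

**Example 1** *Acharya et al. (2012) observe that a symmetric test needs about $\sqrt k$ samples for the uniform distributions on $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. If the symbols are grades or prices, only increasing relabelings are natural, and a constant number of samples suffices.*

**Example 2** *If each symbol is a pair of words, it is natural to relabel the words. An algorithm may then notice that two pairs share a word. An arbitrary relabeling of the pairs destroys this information.*

The admissible relabelings always form a group. A smaller group allows stronger benchmarks, which are harder to match. We determine how the cost of matching them depends on the group. The answer is an explicit function of the group's orbit growth, a classical invariant (Cameron, 1990). We know of no published result of this kind for groups other than the full symmetric group.

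## 2. Definitions

Let $\mathcal A$ be a countably infinite alphabet and $G$ any group of permutations of $\mathcal A$. Algorithms may be randomized, sample sizes are counted per sequence, and logarithms are natural. An algorithm is *symmetric* if its output distribution is unchanged when any one $g\in G$ is applied to all the symbols it observes.

A closeness test *succeeds* on $(P,Q)$ if it outputs `diff` with probability at least $9/10$ on $(P,Q)$, and with probability at most $1/10$ on $(R,R)$ for every distribution $R$. A classifier *succeeds* on $(P,Q)$ if, given $\overline X\sim P$ and $\overline Y\sim Q$, it identifies the source of $\overline Z$ with probability at least $9/10$, both when $\overline Z\sim P$ and when $\overline Z\sim Q$.

A pair is *$n$-testable* if some symmetric $n$-sample test succeeds on it. That test may depend on the pair. Define

$$M^t(n)=\min\{m:\text{ one } m\text{-sample test succeeds on all } n\text{-testable pairs}\},$$

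with $\min\emptyset=\infty$. The $m$-sample test knows only $G$ and $n$, and it need not be symmetric. Define *$n$-classifiable* pairs and $M^s(n)$ in the same way for classifiers. The *competitive exponents* are

$$\alpha^t=\limsup_{n\to\infty}\frac{\log M^t(n)}{\log n},\qquad \alpha^s=\limsup_{n\to\infty}\frac{\log M^s(n)}{\log n}.$$

Let $\ell(n)$ be the number of orbits of $G$ on $n$-tuples of distinct symbols, and let

$$\theta=\limsup_{n\to\infty}\frac{\log \ell(n)}{n\log n}\in[0,\infty].$$

For finite $B\subset\mathcal A$, let $G_{(B)}$ be the subgroup that fixes every symbol of $B$. Its orbits on $\mathcal A\setminus B$ are the *types* over $B$. Let $s(b)$ be the largest number of orbits of $G_{(B)}$ on $\mathcal A$ over all $|B|=b$, or $\infty$ if there is no finite bound. The function $s$ is nondecreasing, and a set attaining $s(b)$ has $s(b)-b$ types. Finally, put

$$\Phi(n,k)=\min\{nk^{3/4},\ n^{4/3}k^{2/3}\}.$$

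## 3. Results

**Theorem 1** *For every permutation group on a countably infinite alphabet, $\alpha^t=\alpha^s=\alpha(\theta)$, where*

$$\alpha(\theta)=\begin{cases}7/6,&\theta=0,\\[2pt] 1+\dfrac{3\theta}{8-4\theta},&0<\theta\le1,\\[6pt] 1+3\theta/4,&1\le\theta\le4,\\[2pt] (4+2\theta)/3,&4\le\theta\le\infty.\end{cases}$$

The next two theorems give bounds at individual sample sizes. By Lemma 5, they carry over to classification after changing constants.

**Theorem 2** *The following hold for every $G$, with $K_0$ and all implied constants absolute.*

*(a) $M^t(n)=\mathcal O(\Phi(n,s(100n)))$.*

*(b) If $b\ge1$, $100b\log(2b)\le s(b)<\infty$ and $n\ge K_0b\log^2(2b)$, then $M^t(n)=\Omega(\Phi(n,s(b)))$.*

*(c) If $s(b)=\infty$ for some $b$, then $M^t(n)=\infty$ for all large $n$.*

**Theorem 3** *If $\theta<1$, then $\theta=1-1/r$ for an integer $r\ge1$, and $M^t(n)=\tilde\Theta(n^{\alpha(\theta)})$. The hidden constants and powers of $\log n$ may depend on $G$.*

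Some cases are listed below. Samples are always i.i.d. draws from a discrete distribution, so ties may occur in ordered alphabets.

| Alphabet | Relabelings | $\theta$ | Exponent |
|---|---|---|---|
| $\mathbb N$ | all | $0$ | $7/6$ |
| words with one of $r\ge2$ tags | of the words | $1-\frac1r$ | $\frac74-\frac3{2(r+1)}$ |
| $\mathbb Q$ | increasing | $1$ | $7/4$ |
| bigrams | of the words | $2$ | $5/2$ |
| trigrams | of the words | $3$ | $13/4$ |
| $d$-grams, $d\ge4$ | of the words | $d$ | $(2d+4)/3$ |
| countable vector space over $\mathbb F_2$ | linear | $\infty$ | $\infty$ |

For $\mathbb Q$ we have $\ell(n)=n!$. For $d$-grams $s(b)=\Theta(b^d)$, so Theorem 2 determines $M^t(n)$ up to logarithmic factors when $d\ge2$. For the vector space $s(b)=2^b+1$, so $M^t(n)=2^{\tilde\Theta(n)}$.

Two gap phenomena follow. A relational structure is *homogeneous* if every isomorphism between its finite substructures extends to an automorphism.

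**Corollary 4** *(a) If $G$ preserves no nontrivial equivalence relation, then either $\ell(n)=1$ for all $n$, or $\alpha^t\ge7/4$.*

*(b) Let $G$ be the automorphism group of a homogeneous structure with finitely many relations. Suppose that for each atomic formula $\phi(x,\bar u)$, the family of sets $\{\bar u:\phi(x,\bar u)\}$, $x\in\mathcal A$, has finite VC dimension. Then $M^t(n)=n^{\mathcal O(1)}$. If this supposition fails, $M^t(n)\ge2^{\Omega(n/\log^2n)}$.*

Section 5 proves the upper bounds. Its main lemma shows that when a symmetric test succeeds, a simple partition computed from the data retains squared Hellinger distance $\Omega(1/n)$ with constant probability. Section 6 proves the lower bounds by showing how symbol frequencies can break the symmetry of an arbitrary group.

## 4. Preliminaries

### Tables and Poisson sampling

Write $P_+=P$ and $P_-=Q$. A *table* is a finitely supported array of nonnegative integer counts $y_e$, indexed by $e=(x,\sigma)\in\mathcal A\times\{+,-\}$. We write $y+e$ for $y$ with entry $e$ increased by one. In a *Poisson table of rate $\nu$*, the entries are independent and $y_{x,\sigma}\sim\mathrm{Poi}(\nu P_\sigma(x))$. Such a table is obtained by taking $\mathrm{Poi}(\nu)$ samples from each source.

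The group acts on pairs consisting of a table and a symbol, and $[y,x]$ denotes the orbit of $(y,x)$.

For finite measures on a countable set, let $H^2(a,b)=\sum_v(\sqrt{a(v)}-\sqrt{b(v)})^2$. Then $H$ is a metric, while $H^2$ is jointly convex and does not increase when both measures pass through the same channel. Moreover,

$$H^2(a,b)\le\|a-b\|_1,\qquad H^2(a,b)\le\sum_v\frac{(a(v)-b(v))^2}{a(v)+b(v)}\le2H^2(a,b).$$

For a partition $\kappa$ of $\mathcal A$, let $P_\kappa$ be the distribution that $P$ induces on its cells.

### Properties of closeness testing and classification

The first lemma is a form of Lemma 3 of Acharya et al. (2012). The second uses the statistic of Chan et al. (2014), a relative of the one in Acharya et al. (2012), and its rate $\Phi$ is the known rate of Hellinger closeness testing. All lemmas of this section are proved in the appendices.

**Lemma 5** *For an absolute constant $K$, $M^s(n)\le M^t(Kn)$ and $M^t(n)\le KM^s(n)$.*

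**Lemma 6** *Given at most $k$ disjoint sets $C_i$, there is a chi-square test on a Poisson table of rate $m\ge1$ that raises an alarm with probability at most $10^{-7}$ when $P=Q$. When $\sum_i(\sqrt{P(C_i)}-\sqrt{Q(C_i)})^2\ge1/t$, it raises an alarm with probability at least $1/2$, provided that for an absolute constant $K$ either*

*(i) $m\ge K\Phi(t,k)$, or*

*(ii) $m\ge Kt\sqrt k$ and $mP(C_i)\ge1$ for all $i$.*

### Orbit growth

**Lemma 7** $\ \limsup_{b\to\infty}\log s(b)/\log b=\max\{\theta,1\}$.

The closure of $G$ under pointwise convergence has the same orbits on tuples as $G$, and hence the same symmetric algorithms. We may therefore assume that $G$ is closed. The next lemma follows from a theorem of Bodirsky and Bodor (2021), stated in Appendix B.3.

**Lemma 8** *If $\theta<1$, then $G$ preserves an equivalence relation with finite classes that has the following properties. All but finitely many classes, called rows, fall into finitely many kinds. Each kind consists of infinitely many rows of equal size. The symbols of each row can be numbered so that $G$ contains every permutation that swaps two rows of the same kind, position by position, and fixes everything else. If $r$ is the largest row size, then $\theta=1-1/r$.*

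## 5. Algorithms for closeness testing and classification

In this section $\nu=10n$ and $\delta=10^{-3}$. All random partitions take countably many values.

Call a random partition $\kappa$ of $\mathcal A$ *sufficient* for $(P,Q)$ if it can be coupled with a Poisson table $y'$ of rate $2\nu$ and a table $\hat y$ so that

1. $\Pr(\hat y\ne y')\le\delta/\nu$, and
2. given $\kappa$, the law of $[\hat y,x]$ depends on $x$ only through its cell.

**Lemma 9** *If $(P,Q)$ is $n$-testable and $\kappa$ is sufficient, then $\Pr\big(H^2(P_\kappa,Q_\kappa)>\delta/\nu\big)>\delta$.*

**Proof** Let $\mathcal E$ be the event $H^2(P_\kappa,Q_\kappa)\le\delta/\nu$, and suppose that $\Pr(\mathcal E)\ge1-\delta$.

Obtain $y$ from $y'$ by keeping each sample independently with probability $1/2$. Then $y$ and $y''=y'-y$ are independent Poisson tables of rate $\nu$. List the samples of $y$ in uniformly random order as $(X_1,S_1),\dots,(X_N,S_N)$, where $S_i=\pm1$ records the source. Let $O$ be the orbit of $(X_1,\dots,X_N)$, and let $S^\circ$ consist of $N$ fresh fair signs.

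The pair $(O,S^\circ)$ has the law that $(O,S)$ would have if both sources were $(P+Q)/2$. A symmetric test can be run from $(O,S)$ alone. Each source contributes at least $n$ samples with probability at least $0.98$. Hence

$$d_{\rm TV}\big((O,S),(O,S^\circ)\big)\ge0.96\cdot0.8>0.7.\tag{1}$$

We contradict (1) by conditioning on $\mathcal E$ and examining one sign at a time.

*Step 1: one more sample has little effect on $\mathcal E$.* Let $f_0(y')=\Pr(\mathcal E\mid y')$ and $f(y)=\Pr(\mathcal E\mid y)$, so that $f(y)=E_{y''}f_0(y+y'')$. Put $\lambda_e=\nu P_\sigma(x)$ for $e=(x,\sigma)$, and ignore entries with $\lambda_e=0$. For fixed $y$, the Poisson size-biasing identity gives

$$\sqrt{\lambda_e}\,\big(f(y+e)-f(y)\big)=E_{y''}\Big[f_0(y+y'')\,\frac{y''_e-\lambda_e}{\sqrt{\lambda_e}}\Big].$$

The variables $(y''_e-\lambda_e)/\sqrt{\lambda_e}$ are centered and orthonormal. By Bessel's inequality and $0\le f_0\le1$,

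$$\sum_e\lambda_e\big(f(y+e)-f(y)\big)^2\le f(y)\big(1-f(y)\big).$$

If $f(y)=0$, all terms vanish. Otherwise use $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$. Averaging over $y$,

$$\sum_e\lambda_e\,E\Big(\sqrt{f(y+e)}-\sqrt{f(y)}\Big)^2\le E\big(1-f(y)\big)\le\delta.\tag{2}$$

*Step 2: reduction to one sign.* In this step, probabilities involving $O$ and $S$ are conditioned on $\mathcal E$. Let $D$ be the Kullback–Leibler divergence of the law of $(O,S)$ from that of $(O,S^\circ)$. A sign with mean $u$ has divergence at most $u^2$ from a fair sign. The chain rule, together with the fact that conditioning reduces entropy, therefore gives

$$D\le E\sum_{i\le N}\big(E[S_i\mid O,S_{-i}]\big)^2.\tag{3}$$

Let $y^{-i}$ be $y$ without sample $i$, and put $V_i=[y^{-i},X_i]$. This orbit determines $N$ and is determined by $(O,S_{-i})$. Given $(y^{-i},X_i,S_i)$, the other samples are in uniformly random order, so the law of $(O,S_{-i})$ depends only on $V_i$. Thus $E[S_i\mid O,S_{-i}]=E[S_i\mid V_i]$. By exchangeability, this is the same function of $V_i$ for every $i\le N$.

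Size-biasing shows that the expected number of indices with $S_i=\sigma$ and $V_i=v$ is $a_\sigma(v)/\Pr(\mathcal E)$, where

$$a_\sigma(v)=\sum_x\nu P_\sigma(x)\,E\big[f(y+(x,\sigma))\,\mathbf 1\{[y,x]=v\}\big]$$

and the last expectation is unconditional. So (3) becomes

$$\Pr(\mathcal E)\,D\le\sum_v\frac{(a_+(v)-a_-(v))^2}{a_+(v)+a_-(v)}\le2H^2(a_+,a_-).\tag{4}$$

*Step 3: comparison with the partition.* Replacing $f(y+(x,\sigma))$ by $f(y)$ turns $a_\sigma$ into

$$b_\sigma(v)=\sum_x\nu P_\sigma(x)\Pr\big(\mathcal E,\ [y,x]=v\big).$$

By (2) and data processing, $H^2(a_+,b_+)+H^2(a_-,b_-)\le\delta$.

Define $\hat b_\sigma$ like $b_\sigma$, but thinning $\hat y$ in place of $y'$. Condition 1 gives $H^2(b_\sigma,\hat b_\sigma)\le\|b_\sigma-\hat b_\sigma\|_1\le2\delta$. Thinning commutes with relabeling. So by Condition 2, given $\kappa$, the orbit in the definition of $\hat b_\sigma$ is the output of a channel whose input is the cell of $x$. Hence

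$$H^2(\hat b_+,\hat b_-)\le\nu\,E\big[\mathbf 1_{\mathcal E}\,H^2(P_\kappa,Q_\kappa)\big]\le\delta.$$

The triangle inequality now yields $H(a_+,a_-)\le(3\sqrt2+1)\sqrt\delta<0.17$. By (4) and Pinsker's inequality, the conditioned laws of $(O,S)$ and $(O,S^\circ)$ are within $0.18$ in total variation. Removing the conditioning adds at most $2\delta$, which contradicts (1). ■

Each algorithm below describes one *round*. We will show that a round raises an alarm with probability at most $10^{-6}$ when $P=Q$, and at least $\delta/4$ on every $n$-testable pair.

The closeness test runs $20{,}000$ independent rounds and outputs `diff` if any of them raises an alarm. It stops and outputs `same` if it requests more than 100 times the expected number of samples. Both error probabilities are then below $1/10$. Lemma 5 converts the test into a classifier.

### Arbitrary groups

> **Algorithm 1** (one round)
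>
> 1. Draw a Poisson table $y'$ of rate $2\nu$, and let $B$ be the set of symbols in it.
> 2. Let $\kappa$ be the partition of $\mathcal A$ into orbits of $G_{(B)}$.
> 3. If $|B|\le100n$, run the test of Lemma 6(i) on the cells of $\kappa$ with fresh samples, $t=\nu/\delta$ and $k=s(100n)$.

**Proof of Theorem 2(a)** We may assume $s(100n)<\infty$. If $x$ and $x'$ share a cell, then $[y',x]=[y',x']$. So $\kappa$ is sufficient, with $\hat y=y'$.

The table has $\mathrm{Poi}(40n)$ samples, and Fact 14 gives $\Pr(|B|>100n)<\delta/2$. The required alarm probabilities follow from Lemmas 6 and 9. A round uses $\mathcal O(\Phi(n,s(100n)))$ samples in expectation. ■

### Groups with $\theta<1$

For these groups, the rows of Lemma 8 can be pooled according to their counts, as symbols are in competitive distribution estimation (Orlitsky and Suresh, 2015). Exact counts would give too many cells. We therefore round them in a way that further thinning conceals, an analogue of lattice smoothing (Micciancio and Regev, 2007).

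Let $n$ be large and $L=\log n$. Let $h(j)$ be the largest power of two not exceeding $\max\{1,\sqrt j/L\}$.

> **Algorithm 2** (one round)
>
> 1. Draw a Poisson table $z$ of rate $8\nu$. Independently for each entry, draw $w_e$ from $\mathrm{Bin}(z_e,1/2)$ conditioned on being divisible by $h(z_e)$.
> 2. Label each symbol in a row by its position, the kind of the row, and all entries of $w$ on that row. Let $\kappa$ group symbols with equal labels. Each symbol outside the rows forms its own cell.
> 3. Raise an alarm and stop if $\sum_ew_e>32\nu$, or if $|\sqrt{w_{x,+}}-\sqrt{w_{x,-}}|>2L$ for some $x$.
> 4. Call a cell *high* if its symbols have $w_{x,+}>4L^2$, and *low* otherwise. With fresh samples and $t=2\nu/\delta$, run the test of Lemma 6(i) on the low cells and that of Lemma 6(ii) on the high cells.

**Lemma 10** *The partition $\kappa$ is sufficient. Moreover, with probability $1-o(1)$, uniformly in $(P,Q)$,*

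$$\sum_ew_e\le32\nu\quad\text{and}\quad\Big|\sqrt{w_{x,\sigma}}-\sqrt{4\nu P_\sigma(x)}\Big|\le L\ \text{ for all }x,\sigma.\tag{5}$$

**Proof** See Appendix B.4. ■

**Proof of the upper bound in Theorem 3** We first count the cells when Step 3 raises no alarm.

Since $w_e\le z_e$, the number $h(w_e)$ divides $h(z_e)$. So every entry of $w$ lies in $\Lambda=\{j:h(j)\text{ divides }j\}$. Any unit interval contains the square roots of only $\mathcal O(L)$ elements of $\Lambda$. In particular, $w_{x,+}$ leaves $\mathcal O(L^2)$ possibilities for $w_{x,-}$.

Fix a kind and $q$ of its positions. For each row of that kind, consider the vector of entries $w_{x,+}$ in these positions. At most $\mathcal O(L\sqrt T)^q$ distinct vectors have all entries at most $T$, and at most $32\nu/T$ rows have a larger entry. Taking $T=n^{2/(q+2)}$ shows that $\tilde{\mathcal O}(n^{q/(q+2)})$ distinct vectors occur.

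Hence there are $\tilde{\mathcal O}(n^{r/(r+2)})$ high cells. In a low cell, the symbol's own position takes only polylogarithmically many values, so there are $\tilde{\mathcal O}(n^{(r-1)/(r+1)})$ low cells. These bounds are the values of $k$ used in Step 4.

If $P=Q$, then (5) prevents an alarm in Step 3, so the alarm probability is at most $2\cdot10^{-7}+o(1)$.

Now let $(P,Q)$ be $n$-testable. By Lemmas 9 and 10, with probability at least $\delta/2$ both (5) and $H^2(P_\kappa,Q_\kappa)>\delta/\nu$ hold. Then either the low cells or the high cells contribute at least $1/t$ to $H^2$. Also, (5) gives every high cell $P$-probability at least $1/\nu$, as Lemma 6(ii) requires. So if Step 3 raises no alarm, Step 4 raises one with probability at least $1/2$.

The expected number of samples in a round is

$$\tilde{\mathcal O}\Big(n^{1+\frac r{2(r+2)}}+n^{1+\frac{3(r-1)}{4(r+1)}}\Big).$$

For $r=1$ the exponent is $7/6$. For $r\ge2$ the second exponent is at least the first, and it equals $\alpha(1-1/r)$. ■

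## 6. Lower bounds on sample complexity

A *coloring* $\psi$ assigns colors in $\{1,\dots,c\}$ to finitely many symbols. Let $G_\psi$ be the subgroup that maps each color class onto itself. We say that $\psi$ *separates $k$ symbols* if some $k$ uncolored symbols lie in distinct orbits of $G_\psi$.

We will encode the colors in symbol frequencies, so that a symmetric test can recover them and recognize the separated symbols. On those symbols we hide light probabilities among heavy ones, following Batu et al. (2000) and Diakonikolas and Kane (2016).

**Lemma 11** *There is an absolute constant $K$ such that the following holds. If a coloring of $b\ge1$ symbols with $c$ colors separates $k\ge1$ symbols, and $n\ge2$ satisfies $n\ge Kbc^2\log n$, then $M^t(n)=\Omega(\Phi(n,k))$.*

**Proof** We may take $n$ even. Write $\Phi=\Phi(n,k)\ge n$, and set

$$\gamma=600,\qquad\eta=\frac{\gamma}{nk},\qquad\rho=\frac1{100}\min\Big\{1,\frac\Phi k\Big\},\qquad V=\sum_x\psi(x)^2\le bc^2.$$

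We define random measures $p$ and $q$. On colored symbols, $p(x)=q(x)=\psi(x)^2/V$. Each separated symbol is independently *heavy* with probability $\rho$, and then $p(x)=q(x)=1/\Phi$. Otherwise it is *light*:

- under the null prior, $(p(x),q(x))=(\eta,\eta)$;
- under the alternative prior, $(p(x),q(x))$ is $(2\eta,0)$ or $(0,2\eta)$ with equal probability.

All other symbols have mass zero. Let $P=p/\|p\|_1$ and $Q=q/\|q\|_1$.

*Most alternatives are $n$-testable.* By Markov's inequality, with probability at least $0.97$ there are at most $k/2$ heavy symbols and their total mass is at most $1$. Fix such a pair. Then $\|p\|_1,\|q\|_1\in[1,3]$. Exchanging the two sequences if necessary, there is a set $J$ of at least $k/4$ light symbols on which $q$ vanishes.

Put $\tau^2=n/(2V\|p\|_1)\ge(K/6)\log n$. If a symbol appears $N$ times in the first half of $\overline X$, let its estimated color be the integer nearest to $\sqrt N/\tau$, with $0$ meaning uncolored. Call the result $\hat\psi$.

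A symbol of color $i$ has mean count $i^2\tau^2$, so by Fact 14 it is miscolored with probability at most $2e^{-\tau^2/4}$. The uncolored symbols have mean counts at most $\gamma$, with sum at most $n$. The probability that any of them reaches count $j=\lceil\tau^2/4\rceil$ is therefore at most $n\gamma^j/j!$. For large $K$, we get $\Pr(\hat\psi=\psi)\ge0.99$.

Let $U$ be the union of the sets $gJ$ over all $g\in G$ that carry $\psi$ to $\hat\psi$. Output `diff` if the second half of $\overline X$ hits $U$ at least 10 times and the second half of $\overline Y$ never does. This test is symmetric. Under any $(R,R)$, exchangeability of the two second halves bounds its error by $2^{-10}$.

If $\hat\psi=\psi$, then $U=G_\psi J$ contains no colored symbol and no separated symbol outside $J$. Thus $Q(U)=0$, while $P(U)\ge100/n$. The test therefore succeeds on $(P,Q)$.

*No single test distinguishes the priors.* Suppose we observe independent Poisson counts with means $\varepsilon\Phi p(x)$ and $\varepsilon\Phi q(x)$, where $\varepsilon$ is a small absolute constant. Under each prior the symbols are independent, and the colored symbols have the same law under both.

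For a separated symbol, the two priors give the same probability to each count pair $(i,j)$ with $i+j\le1$. For $i+j=l\ge2$, the probabilities differ by at most $(2\varepsilon\Phi\eta)^l/(i!j!)$, and the null probability is at least $\rho e^{-2\varepsilon}\varepsilon^l/(i!j!)$.

Put $u=8\varepsilon(\Phi\eta)^2\le8\varepsilon\gamma^2\le1$. The chi-square divergence for one symbol is at most

$$\frac{e^{2\varepsilon}}\rho\sum_{l\ge2}\frac{u^l}{l!}\le\frac{e^2u^2}\rho.$$

By the definition of $\Phi$,

$$\frac{ku^2}\rho=6400\,\varepsilon^2\gamma^4\max\Big\{\frac{\Phi^4}{n^4k^3},\frac{\Phi^3}{n^4k^2}\Big\}\le6400\,\varepsilon^2\gamma^4.$$

So for small $\varepsilon$ the two product laws are within $0.1$ in total variation.

If $\varepsilon\Phi$ is bounded, there is nothing to prove. Otherwise, with probability at least $0.99$ the counts supply $\lfloor\varepsilon\Phi/2\rfloor$ i.i.d. samples from each of $P$ and $Q$. A test with that many samples that succeeded on all $n$-testable pairs would distinguish the priors with advantage above $0.7$. ■

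It remains to find colorings that separate many symbols at small cost $bc^2$. Giving every symbol of $B$ its own color separates all types over $B$, but costs $|B|^3$. Instead we give all of $B$ one color and break the remaining symmetry by coloring representatives of the types. Parts (a) and (b) below adapt the random-coloring argument known as the motion lemma (Russell and Sundaram, 1998).

**Lemma 12** *Let $B$ have $b\ge1$ symbols and $a<\infty$ types, and let $K\ge1$ be an integer.*

*(a) If $a\ge96b\log(2b)$, some 2-coloring of $\mathcal O(b\log(2b))$ symbols separates at least $a/4$ symbols.*

*(b) If $a\ge Kb$, some coloring of at most $a+b$ symbols with $c=\lceil(2b)^{6/K}\rceil$ colors separates at least $a/(2c)$ symbols.*

*(c) If $k$ types each have more than $K$ symbols, some coloring of $b+Kk$ symbols with $K\lceil k^{1/K}\rceil+1$ colors separates $k$ symbols. The same holds with $b=0$ for $k$ classes, each of size more than $K$, of any equivalence relation preserved by $G$.*

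**Proof** The elements of $G$ that map $B$ onto itself permute the types. They induce a group $\Gamma$ of at most $b!$ permutations, since $G_{(B)}$ acts trivially.

Label the types independently from a distribution under which two labels agree with probability $\beta$. If an element of $\Gamma$ moves at least $a/2$ types, its cycles contain at least $a/6$ disjoint pairs of consecutive types. It therefore preserves the labeling with probability at most $\beta^{a/6}$.

So, except with probability $b!\,\beta^{a/6}$, every element of $\Gamma$ that preserves the labeling fixes more than $a/2$ types. By the orbit-counting lemma, the stabilizer of the labeling then has more than $a/2$ orbits on types.

Give $B$ a color of its own. In each type with a nonzero label, color one symbol with that label. Every $g\in G_\psi$ maps $B$ onto itself and preserves the labeling. Thus $\psi$ separates one symbol for each stabilizer orbit with label $0$.

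For (a), use label $1$ with probability $\pi=12b\log(2b)/a\le1/8$, and label $0$ otherwise. Then $\beta\le1-\pi$, so $b!\,\beta^{a/6}\le b!(2b)^{-2b}<1/2$. With probability at least $1/2$, at most $2\pi a\le a/4$ types get label $1$. A labeling with both properties proves (a).

For (b), use $c$ equally likely labels. Then $b!\,\beta^{a/6}\le b!(2b)^{-b}<1$. In a good labeling, some label carries at least $a/(2c)$ orbits. Rename that label $0$.

For (c), take $K$ disjoint palettes of $\lceil k^{1/K}\rceil$ colors each. In each of the $k$ sets, color $K$ symbols, one from each palette, using a different combination for each set. Give $B$ one further color. Then $G_\psi$ maps each of the $k$ sets onto itself, and each contains an uncolored symbol. ■

**Proof of Theorem 2(b,c)** For (b), a set attaining $s(b)$ has $a=s(b)-b\ge96b\log(2b)$ types, and $a/4\ge s(b)/5$. Apply Lemmas 12(a) and 11.

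For (c), we may take $b\ge1$. For every $k$, some set of $b$ symbols has at least $k$ types. Give its symbols distinct colors and apply Lemma 11, whose condition on $n$ does not involve $k$. ■

**Proof of the lower bound in Theorem 3** If $r\ge2$, apply Lemma 12(c) with $K=r-1$ to $k$ rows of size $r$. The cost of the coloring is $\mathcal O(k^{(r+1)/(r-1)})$. Lemma 11 therefore applies with $k=\Theta((n/\log n)^{(r-1)/(r+1)})$, and gives $M^t(n)=\Omega(nk^{3/4})$.

For $r=1$, we use Lemma 10 and Theorem 11 of Acharya et al. (2012). For large $n$ they construct pairs that are $n$-testable under the full symmetric group, and show that any one test needs $\Omega(n^{7/6}/\log n)$ samples to succeed on all of them. These pairs are $n$-testable under every $G$. ■

Theorem 2(b) need not apply when $\theta=1$, so this boundary case needs its own argument.

**Lemma 13** *If $\theta=1$, then $\alpha^t\ge7/4$.*

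**Proof** By Lemma 7, $s(b)=b^{1+o(1)}$. Fix an integer $K>7$, and call a type *large* if it has more than $K$ symbols. We claim that for arbitrarily large $b$, some set of $b$ symbols has either at least $Kb$ types or at least $b^{1-1/K}$ large types.

Suppose not. Then there is a constant $D\ge1$ such that for all $j\ge1$, $s(j)\le Dj$ and every set of at most $j$ symbols has at most $Dj^{1-1/K}$ large types.

In an $n$-tuple of distinct symbols, call position $i$ *large* if its symbol lies in a large type over the preceding symbols. This depends only on the orbit of the tuple. Let $b=\lfloor n/(4KD)\rfloor$. Over any set of at most $b$ symbols, the types that are not large contain at most $KDb\le n/4$ symbols in total.

Now reorder any such tuple uniformly at random. Each of the first $b$ positions is large with probability at least $1/2$. Hence, with probability at least $1/3$, at least $b/4$ of them are large. Each reordering permutes the set of orbits, so at least a third of all orbits have at least $b/4$ large positions.

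Count these orbits by choosing the large positions and then choosing one type per position. This gives

$$\ell(n)\le3\cdot2^n(Dn)^n\,n^{-b/(4K)}.$$

So $\theta\le1-1/(16K^2D)$, a contradiction. The claim follows.

For the sets in the claim, Lemma 12(b) or 12(c) gives a coloring of cost at most $b^{1+12/K+o(1)}$ that separates $\Omega(b^{1-6/K})$ symbols. Applying Lemma 11 with $n=\lceil b^{1+13/K}\rceil$ and $k=\lceil b^{1-7/K}\rceil$,

$$\alpha^t\ge1+\frac34\cdot\frac{1-7/K}{1+13/K}.$$

Let $K\to\infty$. ■

**Proof of Theorem 1** Lemma 5 gives $\alpha^s=\alpha^t$. Theorem 3 covers $\theta<1$, and Theorem 2(c) covers the case in which some $s(b)$ is infinite.

In the remaining cases, Theorem 2(a) and Lemma 7 give

$$\alpha^t\le\min\{1+3\theta/4,\ (4+2\theta)/3\}=\alpha(\theta).$$

For $\theta=1$, Lemma 13 gives equality. For $\theta>1$, take any $1<d<\theta$. By Lemma 7, $s(b)\ge b^d$ for infinitely many $b$. Theorem 2(b) with $n=\lceil K_0b\log^2(2b)\rceil$ then gives $\alpha^t\ge\alpha(d)$. Let $d\to\theta$. ■

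**Proof of Corollary 4** For (a), suppose $\alpha^t<7/4$, so that $\theta<1$. The classes in Lemma 8 must be singletons, so the closed group $G$ contains a transposition. The relation "$x=x'$ or $(x\,x')\in G$" is an invariant equivalence relation, and so it holds for all pairs. Hence $\ell(n)=1$.

For (b), homogeneity implies that the orbit of $x$ under $G_{(B)}$ is determined by the atomic formulas that $x$ satisfies with parameters in $B$. There are $|B|^{\mathcal O(1)}$ parameter tuples. A family of VC dimension $v$ has at most $(j+1)^v$ traces on $j$ points (Sauer, 1972). So if all the dimensions are finite, $s$ is polynomially bounded. Otherwise, for every $j$ some $j$ parameter tuples are shattered, and $s(b)\ge2^{\Omega(b)}$. Apply Theorem 2. ■

## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In *COLT*, pages 47–68, 2011.

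J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. Suresh. Competitive classification and closeness testing. In *COLT*, pages 22.1–22.18, 2012.

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing that distributions are close. In *FOCS*, 2000.

G. Blanc, C. L. Canonne, and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

M. Bodirsky and B. Bodor. Permutation groups with small orbit growth. *Journal of Group Theory*, 24, 2021.

P. J. Cameron. *Oligomorphic Permutation Groups*. Cambridge University Press, 1990.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? In *SODA*, 2018.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

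J. Lam-Weil, A. Carpentier, and B. K. Sriperumbudur. Local minimax rates for closeness testing of discrete distributions. *Bernoulli*, 28, 2022.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. In *NIPS*, 2015.

A. Russell and R. Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. *Electronic Journal of Combinatorics*, 5:R23, 1998.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.

## Appendix A. General probability bounds

**Fact 14** *If $N$ is binomial or Poisson with mean $\mu$, then for $t>0$ and integers $j\ge1$,*

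$$\Pr\big(|\sqrt N-\sqrt\mu|\ge t\big)\le2e^{-t^2},\qquad\Pr(N\ge j)\le\mu^j/j!.$$

The first bound follows from Chernoff's bound and $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. The second is Markov's inequality for $\binom Nj$.

**Proof of Lemma 6** Let $A_i$ and $B_i$ be the two counts in $C_i$, with means $u_i=mP(C_i)$ and $v_i=mQ(C_i)$. Put $N_i=A_i+B_i$, $\mu_i=u_i+v_i$ and $\beta_i=(u_i-v_i)/\mu_i$, with $0/0=0$ throughout. Define

$$Z=\sum_i\frac{(A_i-B_i)^2-N_i}{N_i},\qquad D=\sum_i\frac{(u_i-v_i)^2}{2+\mu_i},\qquad k'=\min\{k,2m\}.$$

Given $N_i$, the $i$th numerator of $Z$ is the sum of products over ordered distinct pairs of $N_i$ independent signs with mean $\beta_i$. So the $i$th term has conditional mean $(N_i-1)_+\beta_i^2$ and conditional variance at most $2\cdot\mathbf 1\{N_i>0\}+4N_i\beta_i^2$. Also,

$$E(N_i-1)_+=\mu_i-1+e^{-\mu_i}\ge\frac{\mu_i^2}{2+\mu_i},\qquad\mathrm{Var}\,(N_i-1)_+\le\mu_i.$$

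Treating the cells with $\mu_i<1$ and $\mu_i\ge1$ separately,

$$EZ\ge D,\qquad\mathrm{Var}\,Z\le\sum_i\big(2\min\{1,\mu_i\}+5\mu_i\beta_i^2\big)\le7k'+15D.$$

If $P=Q$, then $EZ=D=0$. Raise an alarm when $Z>K_1\sqrt{k'}$. For suitable absolute constants $K_1$ and $K_2$, Chebyshev's inequality gives the false-alarm bound, and gives alarm probability at least $1/2$ whenever $D\ge K_2\sqrt{k'}$.

Suppose instead that $D<K_2\sqrt{k'}$. The hypothesis and the Cauchy–Schwarz inequality give

$$\frac mt\le\sum_i\frac{(u_i-v_i)^2}{\mu_i}\le3D+\sum_{\mu_i<1}|u_i-v_i|\le3D+\sqrt{3kD}=\mathcal O\big(k^{1/2}k'^{1/4}\big).$$

Using $k'\le k$ and $k'\le2m$ in turn yields $m=\mathcal O(\Phi(t,k))$, which contradicts (i) for large $K$. Under (ii) no cell has $\mu_i<1$, so $m/t\le3D=\mathcal O(\sqrt k)$, again a contradiction. ■

## Appendix B. Proofs of the remaining lemmas

### B.1. Proof of Lemma 5

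Given a test, apply it to $(\overline X,\overline Z)$ and assign $\overline Z$ to $\overline X$ exactly when the answer is `same`. This classifier succeeds wherever the test does.

Given a classifier, run it twice on disjoint samples, taking the third sequence first from $P$ and then from $Q$. If the classifier succeeds on $(P,Q)$, both answers are correct with probability at least $0.81$. If $P=Q$, the two runs are i.i.d., so this probability has the form $u(1-u)\le1/4$. A majority vote over a constant number of such trials gives a successful test.

Both conversions preserve symmetry, and neither depends on $(P,Q)$. Applying one to the benchmark and the other to the competing algorithm gives each inequality. ■

### B.2. Proof of Lemma 7

If some $s(b)$ is infinite, so is $\ell(b+1)$, and both sides are infinite. Otherwise, let $d$ be the upper limit in the lemma. Since $s(b)>b$, we have $d\ge1$. Choosing one type per position gives $\ell(n)\le s(n)^n$, so $\theta\le d$.

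Suppose $1<d'<d$. For arbitrarily large $b$, some set $B$ of size $b$ has $a\ge b^{d'}-b$ types. Let $n=b\lceil\log b\rceil$. List $B$ in a fixed order, and follow it by $n-b$ symbols from distinct types. Different sequences of types give different orbits, so

$$\ell(n)\ge(a-n)^{n-b}\ge n^{(d'-o(1))n}.$$

Thus $\theta\ge d$ whenever $d>1$. ■

### B.3. Proof of Lemma 8

Bodirsky and Bodor (2021) show that the structures with small orbit growth are the finite covers of first-order reducts of unary structures. In terms of groups, the direction we need reads as follows.

> *Let $G$ be a closed permutation group on a countably infinite set, with $\ell(n)\le cn^{dn}$ for constants $c$ and $d<1$. Then $G$ preserves an equivalence relation with finite classes. The classes can be divided into finitely many kinds so that every permutation of the classes that preserves kinds is induced by an element of $G$.*

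This applies when $\theta<1$. Let the rows be the classes of the infinite kinds. The existence of a compatible numbering amounts to the splitting of the cover, which is also known, and we include a short proof.

Let $R$ bound the class sizes, and let $p>R$ be an odd prime. Fix an infinite kind and one base row in it. Divide the other rows of that kind into groups of $p-1$. For the $i$th group, choose $g_i\in G$ that cyclically permutes this group together with the base row and maps every other class to itself.

Put $h_i=g_i^{R!}$. This element fixes every symbol outside those $p$ rows, still acts as a $p$-cycle on the rows, and satisfies $h_i^p=1$. Number the base row arbitrarily and transport the numbering by powers of the $h_i$. Then every $h_i$ preserves positions.

Commutators of powers of $h_i$ and $h_j$, for $i\ne j$, give 3-cycles on the base row and any two rows from different groups. These generate all finitely supported even permutations of the rows of this kind. Since the kind is infinite and $G$ is closed, $G$ contains the required swaps.

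It remains to compute $\theta$. The orbit of an $n$-tuple of distinct symbols is determined by a bounded amount of data per entry, together with the partition of the entries into rows. At least $n/r-\mathcal O(1)$ entries are the first in their row. Hence $\ell(n)\le2^{\mathcal O(n)}n^{(1-1/r)n}$.

Conversely, if $r$ divides $n$, different partitions of the $n$ positions into full rows of size $r$ give different orbits. There are $n!/\big((r!)^{n/r}(n/r)!\big)$ such partitions. So $\theta=1-1/r$. ■

### B.4. Proof of Lemma 10

Given $w$, draw $\hat y_e\sim\mathrm{Bin}(w_e,1/2)$ independently. If $x$ and $x'$ share a cell, the swap of their rows lies in $G$, fixes $w$, and sends $x$ to $x'$. So $[\hat y,x]$ and $[\hat y,x']$ have the same law given $w$, and hence given $\kappa$. This is Condition 2.

For Condition 1, fix an entry with $z_e=j$, and write $h=h(j)$. Let $W\sim\mathrm{Bin}(j,1/2)$ and, given $W$, let $Y\sim\mathrm{Bin}(W,1/2)$. Then $Y\sim\mathrm{Bin}(j,1/4)$, and $\hat y_e$ has the law of $Y$ conditioned on $W\equiv0\pmod h$. If $h=1$, the two laws agree.

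If $h>1$, then $j/h^2\ge L^2$. Given $Y$, we have $W-Y\sim\mathrm{Bin}(j-Y,1/3)$. For $Y\le j/2$, Fourier inversion modulo $h$ gives

$$\big|h\Pr(W\equiv0\mid Y)-1\big|\le\sum_{l=1}^{h-1}\Big|\tfrac23+\tfrac13e^{2\pi il/h}\Big|^{j/2}\le2\sum_{l\ge1}e^{-\Omega(l^2j/h^2)}=e^{-\Omega(L^2)}.$$

Also $h\Pr(Y>j/2)\le\sqrt j\,e^{-j/8}=e^{-\Omega(L^2)}$. Thus

$$E\,\big|h\Pr(W\equiv0\mid Y)-1\big|=e^{-\Omega(L^2)}.$$

It follows that $\Pr(W\equiv0)\ge1/(2h)$, and that the law of $\hat y_e$ is within $e^{-\Omega(L^2)}$ of $\mathrm{Bin}(j,1/4)$ in total variation.

Thinning $z$ by $1/4$ gives a Poisson table $y'$ of rate $2\nu$. The expected number of nonzero entries of $z$ is at most $16\nu$. Coupling entry by entry therefore gives $\Pr(\hat y\ne y')\le16\nu e^{-\Omega(L^2)}\le\delta/\nu$ for large $n$.

For (5), first note that $\sum_ew_e\le\sum_ez_e\sim\mathrm{Poi}(16\nu)$. Let $\mu_e=Ez_e$. By Fact 14, the event $|\sqrt{z_e}-\sqrt{\mu_e}|>L/2$ has probability at most $2e^{-L^2/4}$ if $\mu_e\ge1$, and at most $\mu_e/\lceil L^2/4\rceil!$ otherwise. Since $\sum_e\mu_e=16\nu$, these probabilities sum to $o(1)$.

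Given $z_e\ge1$, the event $|\sqrt{w_e}-\sqrt{z_e/2}|>L/2$ has probability at most $4h(z_e)e^{-L^2/4}\le4z_ee^{-L^2/4}$. These probabilities also sum to $o(1)$ in expectation. Outside all these events, the triangle inequality gives (5). ■
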